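# A Short Proof of the Bernstein–von Mises Theorem for Penalized Exponentially Tilted Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Yang proved that the penalized exponentially tilted empirical likelihood posterior for a risk minimizer is, with probability at least $1-1/n$, within total variation distance $O(\sqrt{\log n/n})$ of a normal law with sandwich covariance. Their proof differentiates an implicitly defined Lagrange multiplier, uses separate arguments at several distances from the minimizer, and relies on empirical process bounds. We give a short proof under the same assumptions, with the same rate and probability. A deterministic lemma shows that the log-likelihood is quadratic up to a small *relative* error on a ball of *fixed* radius. Hoeffding's inequality for finitely many averages and one Gaussian integral then finish the proof. The lemma also yields their normal mixture theorem for the unpenalized posterior and their theorem for non-smooth losses. In the latter, the covering number assumption turns out to be unnecessary.

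***Keywords—*** Bernstein–von Mises theorem; Empirical likelihood; Exponential tilting; Risk minimization; Non-smooth loss

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. observations, and let the parameter of interest $\theta^*$ minimize a risk $\mathcal R(\theta)=\mathbb E[\ell(X,\theta)]$ over $\Theta\subset\mathbb R^d$. Quantile regression and margin-based classification have this form. Such problems supply a loss but no likelihood, so Bayesian inference needs a substitute. For credible sets to be calibrated, the resulting posterior should reproduce the sandwich covariance of the empirical risk minimizer.

One substitute is the exponentially tilted empirical likelihood (ETEL) of Schennach (2005), built from the moment condition $\mathbb E[\nabla_\theta\ell(X,\theta)]=0$. Tang and Yang (2021), hereafter TY, showed that its posterior keeps mass near every stationary point of $\mathcal R$. They removed the unwanted modes by adding an empirical risk penalty. Their main result, Theorem 2, is a quantitative Bernstein–von Mises theorem for this penalized ETEL (PETEL) posterior.

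TY's proof rests on five lemmas. It bounds the Lagrange multiplier through an anti-concentration estimate and a covering of the sphere. It then differentiates the multiplier twice and computes the Hessian of the log-likelihood. The resulting expansion is used only within distance of order $(\log n)^{3/2}/\sqrt n$ of the center. Farther out, a second Hessian computation is made, this time in the $n-1$ free weights, with a case distinction on the largest weight. Uniformity in $\theta$ comes from Dudley's inequality.

Other Bernstein–von Mises theorems for ETEL include those of Chib et al. (2018) and Yiu et al. (2020). The more recent theorems of Kim et al. (2023) and Wang et al. (2026) follow Chib et al.: they assume that the likelihood is small away from the truth, and they give convergence without a rate. Non-asymptotic bounds have been extended to manifolds (Tang et al., 2023) and to subsampled posteriors (Zhao and Tang, 2026). We are not aware of an earlier simplification of TY's proof.

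In this article, we regard the ETEL as a function of $n$ bounded vectors and ignore how they depend on $\theta$. Its normalized logarithm is a quadratic form in their mean, with a relative error that is small as soon as the mean is below a fixed constant. This one estimate gives both the shape of the posterior and its Gaussian tail throughout a fixed ball. Outside the ball, the penalty suffices. The proof therefore needs no derivatives of the multiplier, no anti-concentration, no intermediate zones and no chaining.

Several ingredients come from earlier work. Quadratic approximation of empirical likelihood goes back to Owen (1990). Bounding the multiplier by comparing the dual objective with its value at zero is a device of Newey and Smith (2004). The closest precursor of our Lemma 1 is TY's own non-smooth analysis, which expands in the multiplier but retains the anti-concentration step and the zones. Gaussian domination on a fixed ball is standard in Laplace's method; see Miller (2021). Integrating pointwise bounds by Fubini's theorem, as we do for non-smooth losses, is familiar from Gibbs posterior concentration (Zhang, 2006; Syring and Martin, 2020). Our contribution is to reduce the quantitative theorems to these elementary steps.

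Section 2 defines the posteriors, Section 3 states the results, and Section 4 discusses their scope. Appendix A proves the theorems from two lemmas, which are proved in Appendix B. The complete proof of the main theorem consists of Appendices A.1 and B. No result of TY is used.

## 2 Background and Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $B_r(\theta)$ for an open ball, $|V|$ for a determinant, and $\mathcal P_n$ for the sample average. All functions of $(x,\theta)$ are jointly measurable. The moment function is $g=\nabla_\theta\ell$, except in the non-smooth setting of Section 3.3. Put

$$
\mathcal R_n(\theta)=\mathcal P_n\ell(\cdot,\theta),\qquad
\bar g(\theta)=\mathcal P_n g(\cdot,\theta),\qquad
S(\theta)=\mathcal P_n\big[g(\cdot,\theta)g(\cdot,\theta)^T\big],\qquad
\epsilon_n=\sqrt{\frac{\log n}{n}}.
$$

The population matrices are $\mathcal H_\theta=\nabla^2\mathcal R(\theta)$, $\Delta_\theta=\mathbb E\,S(\theta)$ and $V_\theta=\mathcal H_\theta^{-1}\Delta_\theta\mathcal H_\theta^{-1}$.

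Constants implied by $\lesssim$ and $O(\cdot)$ may depend on the model, the prior and the constant $C_2$ below. They never depend on $n$, $\theta$, the sample, or the radius $r\le1$ chosen in the proofs. "Large $n$" means that $n$ exceeds a deterministic threshold, which may depend on $r$.

### 2.2 Bayesian ETEL and PETEL posteriors

Given $g_1,\dots,g_n\in\mathbb R^d$, let $p=(p_1,\dots,p_n)$ minimize $\sum_i w_i\log(nw_i)$ among probability vectors $w$ with $\sum_iw_ig_i=0$. Define

$$
D=-\frac1n\sum_{i=1}^n\log(np_i), \tag{1}
$$

with $D=\infty$ if the constraint is infeasible or some $p_i$ vanishes. The arithmetic–geometric mean inequality gives $D\ge0$.

Taking $g_i=g(X_i,\theta)$ defines $D(\theta)$, and the ETEL is $\prod_ip_i=n^{-n}e^{-nD(\theta)}$. For a prior density $\pi$ on $\Theta$, extended by zero, the two posteriors are

$$
\pi_{\rm E}(\theta\mid X_{1:n})\propto\pi(\theta)e^{-nD(\theta)},\qquad
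\pi_{\rm PE}(\theta\mid X_{1:n})\propto\pi(\theta)e^{-nD(\theta)-\alpha_n\mathcal R_n(\theta)}.
$$

If a normalizing constant vanishes, we count the corresponding total variation distance as $1$.

## 3 Theoretical Results and their Consequences

Assumptions and theorems are numbered as in TY.

### 3.1 Analysis of the ETEL posterior

**Assumption A.1.** The set $\Theta$ is compact. On a neighborhood of $\Theta$, the loss has three derivatives in $\theta$, and its partial derivatives of orders zero to three are bounded uniformly in $(x,\theta)$.

**Assumption A.2.** The gradient $\nabla\mathcal R$ has exactly $K\ge1$ zeros $\tilde\theta_1,\dots,\tilde\theta_K$ in $\Theta$. Each is an interior point at which $\mathcal H_\theta$ is invertible and $\Delta_\theta$ is positive definite.

**Assumption A.3.** At each point $\theta_0$ under consideration, $\pi(\theta_0)>0$ and $|\pi(\theta)-\pi(\theta_0)|\lesssim\|\theta-\theta_0\|$ for $\theta$ near $\theta_0$. These points are the $\tilde\theta_k$ in Theorem 1, and $\theta^*$ alone in Theorems 2 and 3.

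**Theorem 1.** *Assume A.1, A.2 and A.3. There are constants $r,C>0$ such that, for large $n$, with probability at least $1-n^{-1}$, the gradient $\nabla\mathcal R_n$ has exactly one zero $\hat\theta_k$ in each $B_r(\tilde\theta_k)$, and*

$$
d_{\rm TV}\Big(\pi_{\rm E}(\cdot\mid X_{1:n}),\ \sum_{k=1}^K\omega_kN(\hat\theta_k,n^{-1}V_{\tilde\theta_k})\Big)\le C\epsilon_n,
\qquad
\omega_k=\frac{\pi(\tilde\theta_k)|V_{\tilde\theta_k}|^{1/2}}{\sum_l\pi(\tilde\theta_l)|V_{\tilde\theta_l}|^{1/2}}.
$$

*Moreover, $\sqrt n(\hat\theta_k-\tilde\theta_k)\to N(0,V_{\tilde\theta_k})$ in distribution.*

The restriction to large $n$ is implicit in TY, since the zeros need not exist in small samples.

### 3.2 Analysis of the PETEL posterior with smooth loss

With the penalty, nondegeneracy is needed at one point only.

**Assumption A.2′.** The minimum of $\mathcal R$ over $\Theta$ is attained only at $\theta^*$. This point is interior, and $\mathcal H_{\theta^*}$ and $\Delta_{\theta^*}$ are positive definite.

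**Theorem 2 (main theorem).** *Assume A.1, A.2′ and A.3, and let $\hat\theta$ minimize $\mathcal R_n$ over $\Theta$. For every $C_2>0$ there are constants $C_1,C$ such that, if $C_1\log n\le\alpha_n\le C_2\sqrt{n\log n}$, then with probability at least $1-n^{-1}$,*

$$
d_{\rm TV}\Big(\pi_{\rm PE}(\cdot\mid X_{1:n}),\ N(\hat\theta,n^{-1}V_{\theta^*})\Big)\le C\sqrt{\frac{\log n}{n}}.
$$

*Moreover, $\sqrt n(\hat\theta-\theta^*)\to N(0,V_{\theta^*})$ in distribution.*

The lower bound on $\alpha_n$ is used only outside a fixed ball around $\theta^*$, and the upper bound only inside it.

### 3.3 Analysis of the PETEL posterior with non-smooth loss

Now let $g$ be any function with $\mathbb E[g(X,\theta)]=\nabla\mathcal R(\theta)$, such as a subgradient of the loss.

**Assumption B.1.** The set $\Theta$ is compact, $\ell$ and $g$ are bounded, and $\mathcal R$ has bounded derivatives through order three. Near $\theta^*$, we have $\|\Delta_\theta-\Delta_{\theta^*}\|\lesssim\|\theta-\theta^*\|$.

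**Assumption B.2(b).** For some $\beta\in(0,1]$ and all $\theta\in\Theta$,

$$
\mathbb E\|g(X,\theta)-g(X,\theta^*)\|^2+\mathbb E|\ell(X,\theta)-\ell(X,\theta^*)|^2\lesssim\|\theta-\theta^*\|^{2\beta}.
$$

**Theorem 3.** *Assume A.2′, A.3, B.1 and B.2(b), and put $\hat\theta^\diamond=\theta^*-\mathcal H_{\theta^*}^{-1}\bar g(\theta^*)$. For every $C_2>0$ there are constants $C_1,C$ such that, if $C_1\log n\le\alpha_n\le C_2\sqrt{n\log n}$, then with probability at least $1-n^{-1}$,*

$$
d_{\rm TV}\Big(\pi_{\rm PE}(\cdot\mid X_{1:n}),\ N(\hat\theta^\diamond,n^{-1}V_{\theta^*})\Big)\le C\frac{(\log n)^{1+\beta/2}}{n^{\beta/2}}.
$$

*Moreover, $\sqrt n(\hat\theta^\diamond-\theta^*)\to N(0,V_{\theta^*})$ in distribution.*

TY also assume polynomial empirical covering numbers for $g$ and $\ell$ (their B.2(a)). Theorem 3 drops this condition. Their applications to quantile regression and support vector machines therefore need no Vapnik–Chervonenkis argument.

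## 4 Discussion

The simplification comes from keeping the error of the quadratic approximation proportional to the quadratic itself. At a fixed distance from the center, the error bound is of order $n$. It is still at most half of the main term, and this is enough to integrate it. For non-smooth losses we also use the fact that total variation is an integral, so the approximation may fail on a random set of very small measure.

We have kept TY's boundedness assumptions and fixed dimension. We do not revisit their coverage corollary or their extension to sparse high-dimensional models.

## References

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chib, S., Shin, M. and Simoni, A. (2018). Bayesian estimation and comparison of moment condition models. *J. Amer. Statist. Assoc.* 113, 1656–1668.

Kim, E., MacEachern, S. N. and Peruggia, M. (2023). Regularized exponentially tilted empirical likelihood for Bayesian inference. arXiv:2312.17015.

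Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *J. Mach. Learn. Res.* 22. arXiv:1907.09611.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* 72, 219–255.

Owen, A. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* 18, 90–120.

Schennach, S. M. (2005). Bayesian exponentially tilted empirical likelihood. *Biometrika* 92, 31–46.

Syring, N. and Martin, R. (2020). Gibbs posterior concentration rates under sub-exponential type losses. arXiv:2012.04505.

Tang, R., Bhattacharya, A., Pati, D. and Yang, Y. (2023). Robust and intrinsic Bayesian inference on Riemannian submanifolds. arXiv:2310.18047.

Tang, R. and Yang, Y. (2021). Statistical inference for Bayesian risk minimization via exponentially tilted empirical likelihood. arXiv:2109.07792.

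Wang, J., Pati, D. and Bhattacharya, A. (2026). Robust Bayesian inference for unnormalized models with mixed-domain data. arXiv:2609.01783.

Yiu, A., Goudie, R. J. B. and Tom, B. D. M. (2020). Inference under unequal probability sampling with the Bayesian exponentially tilted empirical likelihood. *Biometrika* 107, 857–873.

Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inform. Theory* 52, 1307–1321.

Zhao, W. and Tang, R. (2026). Subsampled pseudo-posteriors for scalable Bayesian moment-condition inference. arXiv:2609.05308.

# Appendix

## A Proofs of the Main Results

The inequalities of Hoeffding, Bernstein and Pinsker are stated where they are used; see Boucheron et al. (2013, Chapters 2 and 4). Throughout, $M$ is a common bound for $|\ell|$ and $\|g\|$.

### A.1 Proof of Theorem 2

We use two deterministic lemmas.

**Lemma 1.** *Fix $M>0$ and a positive definite matrix $\Delta$. There are $\delta,C>0$, depending only on $M$ and $\Delta$, with the following property. Let $g_1,\dots,g_n$ have norm at most $M$, and put $\bar g=n^{-1}\sum_ig_i$ and $S=n^{-1}\sum_ig_ig_i^T$. If $\kappa:=\|\bar g\|+\|S-\Delta\|\le\delta$, then the quantity (1) satisfies*

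$$
\big|D-\tfrac12\bar g^T\Delta^{-1}\bar g\big|\le C\kappa\|\bar g\|^2.
$$

**Lemma 2.** *Let A.3 hold at $\theta_0$ on $U=B_r(\theta_0)\subset\Theta$. Fix a positive definite matrix $V$, and let $\|m-\theta_0\|\lesssim\epsilon_n$. Put*

$$
h=\sqrt n(\theta-m),\qquad Q=\tfrac12h^TV^{-1}h,\qquad q=\pi(\theta_0)e^{-Q}.
$$

*Suppose that $\eta\ge\epsilon_n$ and that, on a measurable set $G\subset U$, a function $\Phi$ satisfies*

$$
\Phi\ge Q/2-1,\qquad |\Phi-Q|\lesssim\eta(1+\|h\|^3). \tag{2}
$$

*Then, for large $n$,*

$$
\int_G|\pi e^{-\Phi}-q|\,d\theta+\int_{\mathbb R^d\setminus U}q\,d\theta\lesssim\eta\,n^{-d/2}.
$$

Write $\mathcal H,\Delta,V$ for the population matrices at $\theta^*$. By A.1 we may differentiate under the expectation, so $\mathbb E\bar g(\theta^*)=0$ and $\mathbb E\nabla^2\mathcal R_n(\theta^*)=\mathcal H$. Let $U=B_r(\theta^*)$, with $r$ so small that $\overline U\subset\Theta$ and A.3 holds on $U$. Steps 2 and 3 impose further upper bounds on $r$, which depend only on the implied constants. It suffices to treat large $n$, because $d_{\rm TV}\le1$ and $C$ may be enlarged.

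**Step 1: Control finitely many averages.** By compactness and A.2′, there is $\gamma>0$ with $\mathcal R-\mathcal R(\theta^*)\ge3\gamma$ on $\Theta\setminus U$. The functions $\ell(x,\cdot)$ are equicontinuous. Hence there is a finite set $T\subset\Theta\setminus U$, independent of $n$, such that each $\theta\in\Theta\setminus U$ has some $t\in T$ with $\sup_x|\ell(x,\theta)-\ell(x,t)|\le\gamma$.

Hoeffding's inequality states that, if $|\varphi|\le b$, then

$$
\mathbb P\big(|\mathcal P_n\varphi-\mathbb E\varphi|>2b\epsilon_n\big)\le2n^{-2}. \tag{3}
$$

Apply it to $\ell(\cdot,t)-\ell(\cdot,\theta^*)$ for $t\in T$, and to the entries of $g$, $gg^T$ and $\nabla_\theta^2\ell$ at $\theta^*$. The last two functions are Lipschitz on $\overline U$, uniformly in $x$. For large $n$, a union bound therefore gives, with probability at least $1-n^{-1}$,

$$
\mathcal R_n(\theta)-\mathcal R_n(\theta^*)\ge\gamma\qquad(\theta\in\Theta\setminus U), \tag{4}
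$$

$$
\|\bar g(\theta^*)\|\lesssim\epsilon_n,\qquad
\|\nabla^2\mathcal R_n(\theta)-\mathcal H\|+\|S(\theta)-\Delta\|\lesssim\epsilon_n+\|\theta-\theta^*\|\qquad(\theta\in\overline U). \tag{5}
$$

We work on this event. By (4), $\hat\theta$ lies in the open set $U$, so $\bar g(\hat\theta)=\nabla\mathcal R_n(\hat\theta)=0$.

**Step 2: Linearize the moment.** For $\theta\in U$, put $u=\theta-\hat\theta$ and $\rho=\epsilon_n+\|u\|$. Integrating $\nabla^2\mathcal R_n$ along the segment from $\hat\theta$ to $\theta$ and using (5), we get

$$
\|\bar g(\theta)-\mathcal Hu\|\lesssim\big(\rho+\|\hat\theta-\theta^*\|\big)\|u\|.
$$

At $\theta=\theta^*$, invertibility of $\mathcal H$ turns this into $\|\hat\theta-\theta^*\|\lesssim\epsilon_n+(\epsilon_n+r)\|\hat\theta-\theta^*\|$. For small $r$ and large $n$, the last term is absorbed into the left side. Thus $\|\hat\theta-\theta^*\|\lesssim\epsilon_n$, and throughout $U$,

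$$
\bar g(\theta)=\mathcal Hu+O(\rho\|u\|),\qquad S(\theta)=\Delta+O(\rho). \tag{6}
$$

Taking $\theta=\theta^*$ in (6) gives $\sqrt n(\hat\theta-\theta^*)=-\mathcal H^{-1}\sqrt n\,\bar g(\theta^*)+O(\sqrt n\,\epsilon_n^2)$. The asymptotic normality of $\hat\theta$ now follows from the central limit theorem.

**Step 3: Approximate the likelihood on the whole ball.** Define $h,Q,q$ as in Lemma 2, with $\theta_0=\theta^*$ and $m=\hat\theta$. By (6), we have $\|\bar g(\theta)\|\lesssim\|u\|$ and $\kappa\lesssim\rho\le\epsilon_n+2r$. For small $r$ and large $n$, Lemma 1 therefore applies at every $\theta\in U$. Since $V^{-1}=\mathcal H\Delta^{-1}\mathcal H$, it yields

$$
|nD-Q|\lesssim n\rho\|u\|^2\lesssim\rho\,Q.
$$

Fix $r$ so small that this error is at most $Q/2$ for large $n$. Using also $\rho\le\epsilon_n(1+\|h\|)$, we obtain

$$
nD\ge Q/2,\qquad|nD-Q|\lesssim\epsilon_n(1+\|h\|^3)\qquad\text{on }U. \tag{7}
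$$

**Step 4: Add the penalty and normalize.** Put $\Phi=nD+\alpha_n\{\mathcal R_n-\mathcal R_n(\hat\theta)\}$, so that the posterior is proportional to $f=\pi e^{-\Phi}$. The penalty term is nonnegative. Because $\nabla\mathcal R_n(\hat\theta)=0$, on $U$ it is also $O(\alpha_n\|u\|^2)=O(\epsilon_n\|h\|^2)$. Hence (7) gives (2) with $G=U$ and $\eta=\epsilon_n$.

On $\Theta\setminus U$, (4) and $D\ge0$ give $\Phi\ge\gamma\alpha_n$. With $C_1=(d+1)/(2\gamma)$, it follows that $\int_{\Theta\setminus U}f\le n^{-(d+1)/2}$. Together with Lemma 2, this shows that $\int_{\mathbb R^d}|f-q|\lesssim\epsilon_nn^{-d/2}$.

Finally, the triangle inequality gives

$$
d_{\rm TV}\Big(\frac f{\int f},\frac q{\int q}\Big)
\le\frac{\int|f-q|+\big|\int f-\int q\big|}{2\int q}
\le\frac{\int|f-q|}{\int q}. \tag{8}
$$

Here $q/\int q$ is the $N(\hat\theta,n^{-1}V)$ density, and $\int q=c_d\,\pi(\theta^*)|V|^{1/2}n^{-d/2}$ with $c_d>0$ depending only on $d$. The right side of (8) is therefore $O(\epsilon_n)$. ∎

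### A.2 Proof of Theorem 1

Take small disjoint balls $U_k=B_r(\tilde\theta_k)$ with closures in $\Theta$, and let $\Theta'=\Theta\setminus\bigcup_kU_k$. By compactness, $\|\nabla\mathcal R\|\ge3\gamma$ on $\Theta'$ for some $\gamma>0$. Repeat Step 1 of Appendix A.1, using a finite net for $g$ in place of $\ell$. With probability at least $1-n^{-1}$, we get $\|\bar g\|\ge\gamma$ on $\Theta'$, and (5) holds around every $\tilde\theta_k$ with the population matrices at that point.

**Inside the balls.** For small $r$ and large $n$, the map $\theta\mapsto\theta-\mathcal H_{\tilde\theta_k}^{-1}\bar g(\theta)$ has a Jacobian of norm $O(\epsilon_n+r)\le1/2$ on $\overline U_k$. It moves the center by $O(\epsilon_n)<r/2$. It is thus a contraction of $\overline U_k$ into $U_k$, and $\bar g$ has exactly one zero $\hat\theta_k$ there.

Steps 2 and 3 used only (5), a zero of $\bar g$ in the ball, and the invertibility of $\mathcal H$ and $\Delta$. They therefore give $\|\hat\theta_k-\tilde\theta_k\|\lesssim\epsilon_n$, the asymptotic normality of $\hat\theta_k$, and (7) on $U_k$. So Lemma 2 applies on $U_k$ with $\Phi=nD$, $m=\hat\theta_k$ and $\eta=\epsilon_n$. Call its Gaussian function $q_k$.

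**Outside the balls.** When finite, $D$ is the Kullback–Leibler divergence of the uniform weights with respect to $p$. Pinsker's inequality states that $\sum_i|n^{-1}-p_i|\le\sqrt{2D}$. Hence, on $\Theta'$, either $D=\infty$ or

$$
\gamma\le\|\bar g(\theta)\|=\Big\|\sum_i(n^{-1}-p_i)g(X_i,\theta)\Big\|\le M\sqrt{2D(\theta)}.
$$

It follows that $\int_{\Theta'}\pi e^{-nD}\le e^{-n\gamma^2/(2M^2)}$.

Summing these bounds gives $\int|\pi e^{-nD}-\sum_kq_k|\lesssim\epsilon_nn^{-d/2}$. Since $\int q_k=c_d\,\pi(\tilde\theta_k)|V_{\tilde\theta_k}|^{1/2}n^{-d/2}$, the normalized sum $\sum_kq_k$ is the stated mixture. Inequality (8) completes the proof. ∎

### A.3 Proof of Theorem 3

The assertion about $\hat\theta^\diamond$ is the central limit theorem. For the posterior, take $\mathcal H,\Delta,V$ and $U=B_r(\theta^*)$ as in Appendix A.1, and again assume that $n$ is large. Choose $\gamma>0$ with $\mathcal R-\mathcal R(\theta^*)\ge2\gamma$ on $\Theta\setminus U$, and put

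$$
W=\mathcal R_n-\mathcal R_n(\theta^*),\qquad\Phi=nD+\alpha_nW,\qquad
a=8M^2C_2^2+d+6,\qquad C_1=\frac{d/2+3}{\gamma}.
$$

For $|\varphi|\le b$, Bernstein's inequality states that, with probability at least $1-2n^{-a}$,

$$
|\mathcal P_n\varphi-\mathbb E\varphi|\le\sqrt{2a\,\mathbb E\varphi^2}\;\epsilon_n+ab\,\epsilon_n^2. \tag{9}
$$

Take $b=\max\{2M,M^2\}$. Let $G$ be the random set of $\theta\in U$ at which (9) holds for $\ell(\cdot,\theta)-\ell(\cdot,\theta^*)$ and for all entries of $g(\cdot,\theta)-g(\cdot,\theta^*)$ and $g(\cdot,\theta)g(\cdot,\theta)^T$. For each fixed $\theta\in U$, we have $\mathbb P(\theta\notin G)\lesssim n^{-a}$.

**Step 1: The complement of $G$ is negligible.** Hoeffding's lemma states that $\mathbb Ee^{s(\mathcal P_n\varphi-\mathbb E\varphi)}\le e^{s^2\|\varphi\|_\infty^2/(2n)}$ for real $s$. Thus

$$
\mathbb Ee^{-sW(\theta)}\le\exp\big\{-s(\mathcal R(\theta)-\mathcal R(\theta^*))+2M^2s^2/n\big\}.
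$$

For $\theta\in\Theta\setminus U$, take $s=\alpha_n=o(n)$ to get $\mathbb Ee^{-\alpha_nW(\theta)}\le e^{-\gamma\alpha_n}\le n^{-d/2-3}$. For $\theta\in U$, take $s=2\alpha_n$ and apply the Cauchy–Schwarz inequality:

$$
\mathbb E\big[e^{-\alpha_nW(\theta)}\mathbf 1\{\theta\notin G\}\big]
\lesssim\big(n^{8M^2C_2^2}\,n^{-a}\big)^{1/2}=n^{-d/2-3}.
$$

By Fubini's theorem, the variable

$$
Y=\int_{\Theta\setminus G}\pi e^{-\alpha_nW}\,d\theta+\operatorname{Leb}(U\setminus G)
$$

has mean $O(n^{-d/2-3})$. By Markov's inequality and (3), outside an event of probability $O(n^{-2})\le n^{-1}$,

$$
Y\le n^{-d/2-1},\qquad\|\hat\theta^\diamond-\theta^*\|\lesssim\epsilon_n.
$$

We work on the event where both bounds hold.

**Step 2: Approximate the likelihood on $G$.** Define $h,Q,q$ as in Lemma 2, with $\theta_0=\theta^*$ and $m=\hat\theta^\diamond$. For $\theta\in G$, put $u=\theta-\hat\theta^\diamond$ and $\rho=\epsilon_n+\|u\|$. Then $\|\theta-\theta^*\|\lesssim\rho\lesssim\epsilon_n+r$.

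By B.2(b), the right side of (9) is $O(\rho^{1+\beta})$ for the increments of $\ell$ and $g$. It is $O(\epsilon_n)$ for the entries of $gg^T$. Taylor's theorem gives $\nabla\mathcal R(\theta)=\mathcal H(\theta-\theta^*)+O(\rho^2)$ and $\mathcal R(\theta)-\mathcal R(\theta^*)=O(\rho^2)$, and B.1 gives $\Delta_\theta=\Delta+O(\rho)$. Since $\mathcal Hu=\mathcal H(\theta-\theta^*)+\bar g(\theta^*)$, we obtain

$$
\bar g(\theta)=\mathcal Hu+O(\rho^{1+\beta}),\qquad S(\theta)=\Delta+O(\rho),\qquad W(\theta)=O(\rho^{1+\beta}).
$$

For small $r$ and large $n$, Lemma 1 applies with $\kappa\lesssim\rho$. As $\alpha_n\le C_2n\rho$, it gives

$$
|\Phi-Q|\lesssim n\rho^{2+\beta}\lesssim\eta+\|u\|^\beta Q,\qquad
\text{where}\quad\eta=n\epsilon_n^{2+\beta}=\frac{(\log n)^{1+\beta/2}}{n^{\beta/2}}.
$$

We have $\eta\to0$, and $\|u\|\le2r$ for large $n$. Fixing $r$ small therefore ensures $\Phi\ge Q/2-1$. Also $\eta\ge\epsilon_n$ and $\|u\|^\beta\le\eta\|h\|^\beta$, so (2) holds on $G$.

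Off $G$, use $e^{-\Phi}\le e^{-\alpha_nW}$ and $q\le\pi(\theta^*)$. With Lemma 2, this gives

$$
\int_{\mathbb R^d}|\pi e^{-\Phi}-q|\lesssim\eta\,n^{-d/2}+Y\lesssim\eta\,n^{-d/2}.
$$

Inequality (8) completes the proof. ∎

## B Proofs of the Technical Lemmas

### B.1 Proof of Lemma 1

Let $2s$ be the smallest eigenvalue of $\Delta$, and take $\delta=\min\{s,\,s/(4M)\}$. Then $S\succcurlyeq sI_d$. Let $\lambda$ minimize

$$
F(\xi)=\frac1n\sum_ie^{\xi^Tg_i}
$$

over the closed ball $\|\xi\|\le1/M$. For $t\ge-1$ we have $e^t\ge1+t+t^2/2+t^3/6\ge1+t+t^2/3$. Hence

$$
1=F(0)\ge F(\lambda)\ge1-\|\lambda\|\,\|\bar g\|+\tfrac s3\|\lambda\|^2,
$$

and so $\|\lambda\|\le3\|\bar g\|/s<1/M$. The minimizer is therefore interior, and $\nabla F(\lambda)=0$.

This equation says that the weights $p_i=e^{\lambda^Tg_i}/(nF(\lambda))$ are feasible. They are the ETEL weights, because every feasible $w$ satisfies

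$$
\sum_iw_i\log(nw_i)=\sum_iw_i\log(w_i/p_i)-\log F(\lambda),
$$

and the right side is uniquely minimized at $w=p$. Thus $D=\log F(\lambda)-\lambda^T\bar g$.

Since $|\lambda^Tg_i|\le1$ and $\lambda=O(\|\bar g\|)$, expanding the exponential gives

$$
0=\nabla F(\lambda)=\bar g+S\lambda+O(\|\bar g\|^2),\qquad
F(\lambda)=1+\lambda^T\bar g+\tfrac12\lambda^TS\lambda+O(\|\bar g\|^3).
$$

In particular, $F(\lambda)-1=O(\|\bar g\|^2)$. As $F(\lambda)\ge e^{-1}$, we have $\log F(\lambda)=F(\lambda)-1+O(\|\bar g\|^4)$. Therefore

$$
D=\tfrac12\lambda^TS\lambda+O(\|\bar g\|^3)=\tfrac12\bar g^TS^{-1}\bar g+O(\|\bar g\|^3).
$$

Finally, $S^{-1}-\Delta^{-1}=S^{-1}(\Delta-S)\Delta^{-1}=O(\kappa)$. All constants above depend only on $M$ and $s$. ∎

### B.2 Proof of Lemma 2

On $U$, Assumption A.3 gives $\pi\lesssim1$ and $|\pi(\theta)-\pi(\theta_0)|\lesssim\epsilon_n(1+\|h\|)$. By (2) and the inequality $|e^{-x}-e^{-y}|\le|x-y|e^{-\min(x,y)}$, we have on $G$

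$$
|\pi e^{-\Phi}-q|\le\pi\,|e^{-\Phi}-e^{-Q}|+|\pi-\pi(\theta_0)|\,e^{-Q}\lesssim\eta(1+\|h\|^3)e^{-Q/2}.
$$

Since $d\theta=n^{-d/2}dh$, the right side has integral $O(\eta n^{-d/2})$ over $\mathbb R^d$. Outside $U$, we have $\|h\|\ge r\sqrt n/2$ for large $n$. The integral of $q$ over that set is exponentially small in $n$, and hence at most $\eta n^{-d/2}$ for large $n$. ∎
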